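# Quantum prediction is asymptotically as cheap as generation for ergodic processes with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal model of a stochastic process keeps in memory a pure state determined by the observed past. A generator need only produce the right statistics. Classically, causal models can be infinitely more costly than generators, and their cost depends on the direction of time. We show that quantum mechanics removes both penalties in the limit of many copies. The result covers stationary ergodic processes on a finite alphabet whose memory fades, in a sense that includes all such processes with a finite-dimensional classical or quantum generator. For these processes, three costs per copy coincide: the entropy of the best exact causal model, that of the best exact causal model of the time reverse, and the number of qubits needed by any simulator that is asymptotically accurate on finite windows. Under slightly faster fading, which finite-dimensional generators also guarantee, causality costs only a logarithmic number of extra bits, even for one copy. For ergodic first-order Markov chains on $n$ symbols, the two directions of time differ by $O(\log\log n)$ bits, against order $\log n$ classically.

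## Introduction

A machine can imitate a stochastic process in two ways. It can maintain a record of what has happened and draw each new output from that record. Or it can maintain hidden variables, which may anticipate outputs in ways that no observer of the past could. The first machine is a causal model, and the second is a generator. Computational mechanics measures the complexity of a process by the entropy $C_\mu$ of its smallest classical causal model, the $\epsilon$-machine [1].

Classically, causality carries two penalties. A generator can be far smaller than the $\epsilon$-machine [2]. Moreover, $C_\mu$ can change when the process is read backwards [3]. Since $C_\mu$ is additive, neither penalty is relieved by modelling many copies together.

Gu, Wiesner, Rieper and Vedral showed that quantum memory improves on the $\epsilon$-machine whenever $C_\mu$ exceeds the mutual information $\mathbf E$ between past and future [4]. They illustrated the saving by compressing a lattice of independent coins, and asked whether the remaining inefficiency signals an asymmetry of time within quantum theory. Their construction was improved to the q-machine [5], and then by the use of complex phases [6].

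Thompson et al. [7] proved that quantum causal models in either direction of time cost no more than the better of the two $\epsilon$-machines. They also found a classically asymmetric process whose two quantum costs agree. They left open whether the costs agree in general, and noted that these entropies acquire their operational meaning in the limit of many copies.

Less is known about the first penalty. Elliott's quantum implementations of hidden Markov models [8] are generators, and need not be causal. Sundar et al. [9] showed that the causal and generative quantum costs coincide for several special families. Related work treats causality for processes with quantum outputs [10, 11]. In particular, Ref. [10] proves time symmetry for a class that turns out to consist of pure matrix product states.

Here we show that both penalties vanish in the limit of many copies, for every ergodic process with fading memory on a finite alphabet. We do so by converting an arbitrary simulator, which may be mixed, non-causal and inexact, into an exact causal model running in either direction. This answers the question of Ref. [7] for the cost per copy of such processes. It also identifies that cost as the smallest qubit rate at which they can be simulated by any means.

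## Results

**Framework and tools.** Let $P$ be a stationary process on a finite alphabet $\Sigma$. Logarithms are in base 2, $H_2$ is the binary entropy, and $A=\log|\Sigma|\ge1$. We write $p$ for a semi-infinite past, $f$ for a future, and $px$ for $p$ followed by the symbol $x$. The process $P^N$ on $\Sigma^N$ consists of $N$ independent copies of $P$.

A *generator* has a separable memory space, a state $\rho$, and operators $K_{xk}$ with
$$\sum_{x,k}K_{xk}^\dagger K_{xk}=1,\qquad \sum_{x,k}K_{xk}\rho K_{xk}^\dagger=\rho .$$
At each step it emits $x$ and discards $k$. Started in $\rho$, its outputs must have law $P$. Let $C_{\rm gen}(P)$ be the infimum of the von Neumann entropy $S(\rho)$ over all generators. Classical hidden Markov models are a special case.

A *causal model*, as in Definition 1 of Ref. [7], assigns a pure code word $|\sigma_p\rangle$ to each past. We require the assignment to be measurable, and the operators to satisfy
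$$\sum_kK_{xk}|\sigma_p\rangle\langle\sigma_p|K_{xk}^\dagger=P(x|p)\,|\sigma_{px}\rangle\langle\sigma_{px}| \tag{1}$$
for almost every $p$. The cost is the entropy of $\mathbb E_p|\sigma_p\rangle\langle\sigma_p|$. Its infimum is the quantum statistical complexity $C_q^+(P)$. The same quantity for the time-reversed process is $C_q^-(P)$. Causal models are generators, and generators can be reversed at no cost (see Methods). Hence
$$C_{\rm gen}\le C_q^\pm. \tag{2}$$

This definition allows infinite-dimensional memory. It also allows different code words for pasts in the same causal state, that is, pasts with the same conditional future. Our construction uses both freedoms. Some authors require one code word per causal state [9], and we prove our theorems under that convention only for first-order Markov chains.

The most permissive notion of simulation drops exactness as well. Call $R'$ *achievable* if there are machines, one for each $N$, with memory dimension at most $2^{NR'}$ and the following property. For every fixed $L$, the total variation distance between their first $L$ outputs and those of $P^N$ tends to zero as $N\to\infty$. The initial state is arbitrary, and the operation may change from step to step. The *simulation rate* $R(P)$ is the infimum of the achievable numbers.

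**Fading memory.** Let $h_k=H(X_{k+1}|X_1\dots X_k)$. This sequence decreases to the entropy rate $h$. Define
$$\gamma(n)=\sum_{k\ge n}(h_k-h),\qquad \Theta=\sum_{n\ge0}(n+1)\sqrt{\gamma(n)} .$$
Then $\gamma(0)=\mathbf E$, and $\gamma(n)$ is the predictive information missed by someone who knows only the last $n$ symbols [12]. The function $\gamma$ is non-increasing and is unchanged by time reversal.

We say that $P$ has *fading memory* if $\sum_n\sqrt{\gamma(n)}<\infty$. For every process with a finite-dimensional generator, $\gamma$ decays exponentially, so that even $\Theta$ is finite (see Methods). This covers the finite $\epsilon$-machines of Ref. [4]. It also covers finite hidden Markov models, whose $\epsilon$-machines can have uncountably many states.

**The q-machine does not close the gap.** The q-machine stores $\sum_f\sqrt{P(f|p)}\,|f\rangle$. Its cost is the past–future entanglement of the state with amplitudes $\sqrt P$ [13]. This can exceed the cost of a classical generator.

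To see this, take independent fair bits $s_t$. Let $X_t$ consist of one view of $s_t$ and one view of $s_{t+1}$, each erased independently with probability $\theta$. A generator needs only one bit. The spectrum of the q-machine consists of the squared singular values of the $3\times3$ matrix $\sqrt{P(a,b)}$, where $a,b$ are the two views of a single bit. These are
$$\tfrac12\pm\theta+O(\theta^2)\qquad\text{and}\qquad(\sqrt2-1)^2\theta^2+O(\theta^3).$$
Their entropy is $1+2(\sqrt2-1)^2\theta^2\log(1/\theta)+O(\theta^2)$, which exceeds one for small $\theta$. The excess grows linearly with the number of copies. This is an instance of the non-monotonicity of reflected entropy found in Ref. [14].

**Tagged quantum models.** We divide time into blocks of length $L$, and associate a unit vector $j(w)\in\mathbb C^D$, called the *tag*, with each possible content $w$ of a block. Our code words have the form
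$$|\sigma_p\rangle=|c(p)\rangle\otimes\sum_f\sqrt{P(f|p)}\,|f\rangle\,|j(w)\rangle . \tag{3}$$
Here $c(p)$ is a small clock. The word $w$ is the current block, which lies partly in $p$ and partly in $f$. When the block ends, its tag has become a function of the past, and can be discarded without mixing the memory. Every choice of tags therefore gives an exact causal model.

The tags affect only the overlaps between code words, as do the phases of Ref. [6] and the auxiliary states of Ref. [8]. We obtain good tags from the environment of an arbitrary simulator. Its $L$ environment registers are folded, one after another, into a single register by random linear maps. This is a tensor-train random projection [15]. It carries only $\log D$ qubits across each moment of time, and for polynomially large $D$ it barely disturbs the output distribution. The tagged model thus inherits the simulator's low entropy.

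*Theorem 1. Let $P$ be a stationary ergodic process on a finite alphabet, with fading memory. Then*
$$\lim_{N\to\infty}\frac{C_q^+(P^N)}N=\lim_{N\to\infty}\frac{C_q^-(P^N)}N=\lim_{N\to\infty}\frac{C_{\rm gen}(P^N)}N=R(P).$$

*Theorem 2. If in addition $\Theta<\infty$, then for every $N\ge1$ and both signs,*
$$0\le C_q^\pm(P^N)-C_{\rm gen}(P^N)\le 10\log(N\log|\Sigma|)+7\log(1+\Theta)+50 .$$
*The same expression bounds $|C_q^+(P^N)-C_q^-(P^N)|$.*

The bound does not involve the dimension of the competing generator or the number of causal states.

*Corollary. Let $P$ be a stationary ergodic process on a finite alphabet, with a finite-dimensional generator. Then both theorems apply, and:*

*(a) If a hidden Markov model with stationary distribution $\pi$ generates $P$, then $C_q^\pm(P^N)\le NH(\pi)+O(\log N)$.*

*(b) Passing each symbol through a memoryless channel with finitely many outputs cannot increase $\lim_N C_q^\pm(P^N)/N$.*

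*(c) If $P$ is a first-order Markov chain, then*
$$|C_q^+(P)-C_q^-(P)|\le14\log\log|\Sigma|+57,$$
*and $R(P)$ is the regularized entanglement of purification [16] of two consecutive symbols. Both theorems then remain true with one code word per causal state.*

For comparison with (c), take a chain with only two distinct transition laws, both nearly uniform, whose ratio is different at every symbol. Its classical cost is at most one bit forwards, and nearly $\log|\Sigma|$ bits backwards.

**A concrete example of misread coins.** Consider the perturbed coin of Ref. [4], which flips with probability $\kappa$ at each step. Suppose each reading is wrong with probability $\eta$, where $0<\eta<\kappa<1/2$. The log-odds $z$ of the coin's state, given the past, evolve as
$$z\mapsto\pm\log\frac{1-\eta}{\eta}+\log\frac{(1-\kappa)2^z+\kappa}{\kappa2^z+1-\kappa},$$
with the sign set by the new reading. The second term is injective in $z$, and is smaller in magnitude than the first. The causal state therefore determines the entire past, and $C_\mu=\infty$.

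The qubit machine of Ref. [4], followed by the reading errors, is a generator. It is not a causal model, because its memory is mixed given the observed past. Theorem 2 nevertheless provides an exact causal model of $N$ such coins, with entropy at most
$$N\,H_2\!\left(\tfrac12+\sqrt{\kappa(1-\kappa)}\right)+O(\log N).$$
The same leading term works for any memoryless noise with finitely many outputs, in either direction of time.

## Discussion

Classical theory assigns different memory costs to prediction, retrodiction and generation. For ergodic processes with fading memory, quantum theory assigns them a single cost per copy. In particular, any gap between $R$ and $\mathbf E$ is shared by all simulators and by both directions of time. At the level of rates, the inefficiency noticed in Ref. [4] does not select a temporal direction.

The models that achieve this are nearly unitary. Apart from measuring their output, they discard only the old clock value and an occasional tag. Under the hypothesis of Theorem 2, this amounts to $O(\log N)$ qubits per step for all $N$ copies together.

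We do not claim exact equality for a single copy, and we have not shown that a logarithmic overhead is necessary. Our construction is an existence proof, and it gives no single-letter formula for $R$. We also do not know whether Theorem 1 survives without fading memory. Among ergodic processes on finite alphabets, any quantum causal asymmetry that grows linearly with $N$ must come from those with $\sum_n\sqrt{\gamma(n)}=\infty$.

## Methods

**Standard facts.** Trace distance means half the trace norm. We use the following results.

(F1) On a separable space, $S$ is concave and lower semicontinuous, and $S(\sum_i\pi_i\rho_i)\le H(\pi)+\sum_i\pi_iS(\rho_i)$ [17]. Consequently $\hat S(\omega)=(\mathrm{Tr}\,\omega)\,S(\omega/\mathrm{Tr}\,\omega)$ is concave and increasing on positive trace-class operators.

(F2) Two states of dimension $d$ at trace distance $\delta$ have entropies differing by at most $\delta\log d+H_2(\delta)$ [18].

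(F3) Two states on $ZY$ at trace distance at most $\delta$ have conditional entropies $S(Z|Y)$ differing by at most $2\delta\log\dim Z+g(\delta)$ [19]. Here $g(\delta)=(1+\delta)\log(1+\delta)-\delta\log\delta$, which is increasing and concave.

(F4) For distributions $\mu,\mu'$, the sum $\sum_i(\sqrt{\mu_i}-\sqrt{\mu'_i})^2$ is at most the relative entropy, and at most $\|\mu-\mu'\|_1$.

Finally, if $U,V,W$ are adjacent finite blocks of $P$ and $V$ has length $n$, the chain rule gives
$$I(U:W|V)\le\gamma(n). \tag{4}$$

**Reversing a generator.** We use the time reversal of Ref. [20]. Write $a=(x,k)$. By stationarity, the map $\rho^{1/2}v\mapsto(\rho^{1/2}K_a^\dagger v)_a$ preserves norms. It therefore defines operators $\tilde K_a$ on the support of $\rho$, with $\sum_a\tilde K_a^\dagger\tilde K_a=1$ and $\tilde K_a\rho^{1/2}=\rho^{1/2}K_a^\dagger$. They preserve $\rho$, and
$$\tilde K_{a_n}\cdots\tilde K_{a_1}\rho^{1/2}=(K_{a_1}\cdots K_{a_n}\rho^{1/2})^\dagger .$$
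Taking Hilbert–Schmidt norms shows that they generate the reversed process. Thus $C_{\rm gen}$ is time symmetric, and (2) holds.

**Converting a simulator into a causal model.** Let $P$ be ergodic with fading memory. Fix $N\ge1$ and $L\ge2$, and put $\Gamma=\Sigma^N$ and $B=NA$. For words over $\Gamma$, we abbreviate $P^N$ to $P$.

A *chain state* is a unit vector
$$\psi=\sum_{w\in\Gamma^L}|w\rangle\,\psi(w),\qquad\psi(w)\in\mathcal K_1\otimes\dots\otimes\mathcal K_L .$$
Site $t$ holds the symbol $w_t$ and the separable space $\mathcal K_t$. Let $S_t(\psi)$ be the entanglement entropy between the first $t$ sites and the rest. Define
$$\bar S(\psi)=\frac1L\sum_{t=0}^{L-1}S_t(\psi),\qquad \varepsilon(\psi)^2=\sum_w\Big(\|\psi(w)\|-\sqrt{P(w)}\Big)^2 .$$

Running any simulator coherently for $L$ steps gives a chain state. We put the discarded index of step $t$ in $\mathcal K_t$, a purification of the initial memory in $\mathcal K_1$, and the final memory in $\mathcal K_L$. For $1\le t<L$, the sites after $t$ are an isometric image of the memory at time $t$. Hence $S_t(\psi)$ is the entropy of that memory.

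A tag $j$ defines the chain state $\phi_j=\sum_w\sqrt{P(w)}\,|w\rangle|j(w)\rangle$, with the tag placed at site $L$. The conversion rests on four observations.

**1.** *Let $D=\lceil18L^3B^2\rceil$. For every chain state $\psi$, there is a tag of dimension $D$ such that*
$$\bar S(\phi_j)\le\bar S(\psi)+\varepsilon(\psi)LB+\log D+2 .$$
*This holds for any target distribution on $\Gamma^L$.*

**Proof.** Assume $\bar S(\psi)<\infty$. We may take the $\mathcal K_t$ to be finite-dimensional. Indeed, projecting them onto large finite-dimensional subspaces and renormalizing changes $\varepsilon$ arbitrarily little. It raises each $S_t$ arbitrarily little, because $\hat S$ is increasing. Compactness of the set of tags then allows passage to the limit.

Take independent random matrices
$$W_1:\mathcal K_1\to\mathbb C^D,\qquad W_t:\mathbb C^D\otimes\mathcal K_t\to\mathbb C^D\quad(2\le t\le L),$$
whose entries are independent centred complex Gaussians of variance $1/D$. Then $\mathbb E\,W_t^\dagger W_t=1$. Apply them to $\psi$ in order, and call the unnormalized result $\chi$. Its remaining register $\mathbb C^D$ is placed at site $L$.

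Fix $t\ge1$. The maps $W_1,\dots,W_t$ act on the left of the cut, and preserve the right marginal on average. By concavity they do not raise the mean of $\hat S$. Moving $\mathbb C^D$ across the cut raises this mean by at most $\log D$. The remaining maps act on the right, and preserve the left marginal on average. Therefore
$$\mathbb E\big[\|\chi\|^2S_t(\chi/\|\chi\|)\big]\le S_t(\psi)+\log D. \tag{5}$$
This is also true for $t=0$.

Next let $v$ be any vector whose marginal on the domain of $W_t$ has eigenvalues $\lambda_i$ and eigenvectors $e_i$. Then $\|W_tv\|^2=\sum_i\lambda_i\|W_te_i\|^2$. Each $\|W_te_i\|^2$ has mean $1$ and second moment $1+1/D$, so
$$\mathbb E\|W_tv\|^2=\|v\|^2,\qquad \mathbb E\|W_tv\|^4\le(1+1/D)\|v\|^4 .$$
Iterating, we find that for $\psi(w)\neq0$ the ratio $\|\chi(w)\|^2/\|\psi(w)\|^2$ has mean $1$ and variance at most $(1+1/D)^L-1\le2L/D$. Put
$$\delta^2=\sum_w\big(\|\chi(w)\|-\|\psi(w)\|\big)^2 .$$
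Since $(a-1)^2\le(a^2-1)^2$ for $a\ge0$, we obtain
$$\mathbb E\,\delta\le\sqrt{2L/D}\le\frac1{3LB}. \tag{6}$$

Set $j(w)=\chi(w)/\|\chi(w)\|$, choosing it arbitrarily if $\chi(w)=0$. Then $\|\phi_j-\chi\|\le\varepsilon+\delta$. This also bounds the trace distance between $\phi_j$ and $\chi/\|\chi\|$. In both states the left system has dimension at most $2^{LB}$. Using (F2) and $1-\|\chi\|^2\le2\delta$, we get
$$S_t(\phi_j)\le\|\chi\|^2S_t(\chi/\|\chi\|)+(\varepsilon+3\delta)LB+1 .$$
Average over $t$ and over the matrices, and apply (5) and (6). Some choice of matrices satisfies the claim. ∎

The next observation allows us to reattach the past and future to a block. It matters that its bound is independent of the size of all other registers. Define
$$G(\ell)=10A\sum_{n\ge\ell/2}\sqrt{\gamma(n)}+2^{2-\ell}.$$

**2.** *Consider a finite-dimensional bipartite pure state. Suppose some of its registers hold a run of consecutive symbols which, if measured, follow the law of one copy of $P$. Suppose the last $\ell$ of these lie on the right, and the earlier ones on the left. Append on the right any finite number of further symbols $F$, with amplitudes $\sqrt{P(F|\text{run})}$. Then the entanglement rises by at most $G(\ell)$. The mirror-image statement also holds.*

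**Proof.** Let $M$ symbols of the run lie on the left. For $0\le m\le M$, let $\Phi^{(m)}$ be the state obtained by conditioning the new amplitudes on only the last $\ell+m$ symbols. Then $\Phi^{(0)}$ has the original entanglement, and $\Phi^{(M)}$ is the state of interest. For $m<m'$, (F4) and (4) give
$$\|\Phi^{(m)}-\Phi^{(m')}\|^2\le\gamma(\ell+m).$$

Let $Y$ be the original right system, and let $Z$ be the $m'$ symbols just left of the cut. In both states, $F$ is created by an isometry on $ZY$. Thus $S(ZYF)$ is the same in both. Since $S(YF)=S(ZYF)-S(Z|YF)$, (F3) bounds the difference of their entanglements by
$$2m'A\sqrt{\gamma(\ell+m)}+g\big(\sqrt{\gamma(\ell+m)}\big). \tag{7}$$

Put $n_k=2^k(\ell+1)-1$. Pass through the values $m=n_k-\ell$ for $k=0,1,\dots$, shortening the last step so that it ends at $M$. In step $k$ we have $m'\le2(n_k+1)$. The tangent to $g$ at $2^{-n}$ gives $g(\delta)\le(n+1)\delta+2^{1-n}$. So (7) is at most
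$$5A(n_k+1)\sqrt{\gamma(n_k)}+2^{1-n_k}\le10A\sum_{n_k/2\le n\le n_k}\sqrt{\gamma(n)}+2^{1-n_k}.$$
These ranges of $n$ are disjoint, so the sum over $k$ is at most $G(\ell)$. The mirror image follows from the time symmetry of $\gamma$. ∎

We now make (3) precise. Let $\mu^-$ and $\mu^+$ be the laws of the past and future of $P^N$. For growing finite windows around the present, the ratios
$$r_n=\frac{P(\text{window})}{P(\text{left part})\,P(\text{right part})}$$
form a martingale under $\mu^-\times\mu^+$. They satisfy $\mathbb E[r_n\log r_n]\le N\mathbf E<\infty$. Hence they converge in $L^1$ to a density $r(p,f)$ of the joint law.

The code word of the q-machine is the unit vector $q_p=\sqrt{r(p,\cdot)}\in L^2(\mu^+)$. For $0\le t\le L$, define $\sigma_p^t\in L^2(\mu^+)\otimes\mathbb C^D$ by
$$\sigma_p^t(f)=\sqrt{r(p,f)}\;j(w),$$
where $w$ consists of the last $t$ symbols of $p$ and the first $L-t$ symbols of $f$. Let $\omega_t=\mathbb E_p|\sigma_p^t\rangle\langle\sigma_p^t|$.

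**3.** *For every tag and every $0\le t<L$,*
$$S(\omega_t)\le S_t(\phi_j)+N\,[G(t)+G(L-t)].$$

**Proof.** Starting from $\phi_j$, extend each of the $N$ copies in turn by $n$ symbols on the right and $n$ on the left. By observation 2, the entanglement of the resulting state obeys the stated bound.

Identify each basis word on either side of the cut with the normalized indicator function of its cylinder set. The state then becomes the function $\sqrt{r_n}\,j(w)$ in $L^2(\mu^-)\otimes L^2(\mu^+)\otimes\mathbb C^D$. This converges in norm to $\sqrt r\,j(w)$, whose right marginal is $\omega_t$. Lower semicontinuity completes the proof. ∎

It remains to build a machine. The block boundaries must be functions of the past, so an external clock is not allowed. We read them from a rare word, following the marker method of ergodic theory [21].

**4.** *For every tag,*
$$C_q^+(P^N)\le\frac1L\sum_{t=0}^{L-1}S(\omega_t)+\log(12L^4B)+1 .$$

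**Proof.** Suppose first that the single-copy process is a periodic orbit. Then $C_q^+(P^N)\le C_\mu(P^N)=N\mathbf E$. Measuring $f$ on $\sigma_p^t$ produces the conditional future, so Holevo's bound gives $N\mathbf E\le S(\omega_t)$, and we are done.

Otherwise, the number of words of positive probability increases strictly with their length. If it did not, each allowed word of some length would have a unique continuation, and ergodicity would force a periodic orbit. So for $m=\lceil2L^2B\rceil$ there is a word $u\in\Sigma^m$ with $0<P(u)\le1/(m+1)$.

*The clock.* Let $\alpha$ be the time since $u$ last ended in the first copy. Ergodicity of that copy makes $\alpha$ finite almost surely. Moreover,
$$\Pr(\alpha<2L)\le2L\,P(u)\le\frac1{LB}. \tag{8}$$

Fix an offset $\nu\in\mathbb Z_L$. A block starts whenever $\alpha\ge L$ and $\alpha\equiv\nu\pmod L$. Two starts are at least $L$ steps apart: either their separation is a multiple of $L$, or a marker ends between them and at least $L$ steps before the second.

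Let $b$ be the time since the latest start if this is less than $L$, and let $b=\text{idle}$ otherwise. If $\alpha\ge2L$, then $b=(\alpha-\nu)\bmod L$. The clock value $c(p)$ records:

- the length of the longest prefix of $u$ with which the first copy's past ends;
- the pair $\big(\min(\alpha,2L),\ \alpha\bmod L\big)$;
- the position $b$.

The value $c(px)$ is determined by $c(p)$ and $x$. There are at most $(m+1)\cdot3L\cdot(L+1)\le12L^4B$ values.

*The dynamics.* The code word is $|c(p)\rangle\otimes\sigma_p^{b}$, where $\sigma_p^{\rm idle}=q_p\otimes|0\rangle$. Let $P(x|f)$ be the probability that $x$ immediately precedes the future $f$. The formula
$$(V\xi)(x,f)=\sqrt{P(x|f)}\;\xi(xf)$$
defines an isometry from $L^2(\mu^+)$ to $\mathbb C^\Gamma\otimes L^2(\mu^+)$. Almost everywhere,
$$r(p,xf)\,P(x|f)=P(x|p)\,r(px,f),$$
since both sides are the density of $(p,x,f)$ with respect to $\mu^-\times\text{counting}\times\mu^+$. Hence, for $t<L$,
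$$(V\otimes1)\,\sigma_p^t=\sum_x\sqrt{P(x|p)}\,|x\rangle\otimes\sigma_{px}^{t+1}.$$
The same identity holds with "idle" on both sides.

In one step, the machine reads its clock, applies $V$, measures and emits $x$, and updates the clock. If the old position was $L-1$, the remaining state $\sigma_{px}^L=q_{px}\otimes j(w)$ is a product, and the machine resets the tag register to $|0\rangle$. If the new position is $0$, it then applies a unitary, controlled by the first $L$ symbols $w$ of $f$, that sends $|0\rangle$ to $j(w)$. The result is the code word of $px$. Thus (1) holds.

*The entropy.* Write $\omega_{b|\cdot}$ for the conditional average of $|\sigma_p^b\rangle\langle\sigma_p^b|$ given an event. The cost of the model is
$$H(c)+\sum_c\Pr(c)\,S(\omega_{b(c)|c}).$$

Once the last $L$ symbols $v$ are fixed, each family $\sigma_p^b$ is the image of $q_p$ under an isometry that does not depend on $p$. So $S(\omega_{b|c,v})$ does not depend on $b$. By (F1), for any two positions $b,b'$,
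$$S(\omega_{b|c})\le LB+\sum_v\Pr(v|c)\,S(\omega_{b'|c,v})\le LB+S(\omega_{b'|c}).$$
By (8), replacing $b(c)$ with $(\alpha-\nu)\bmod L$ throughout costs at most one bit. Concavity then bounds the cost of the model by
$$\log(12L^4B)+1+\sum_{i\in\mathbb Z_L}\Pr(\alpha\equiv i)\,S(\omega_{i-\nu\,|\,\alpha\equiv i}).$$
The average of the last sum over $\nu$ is
$$\frac1L\sum_{t=0}^{L-1}\sum_{i\in\mathbb Z_L}\Pr(\alpha\equiv i)\,S(\omega_{t\,|\,\alpha\equiv i})\le\frac1L\sum_{t=0}^{L-1}S(\omega_t).$$
Some offset therefore satisfies the claim. ∎

Combine observations 1, 3 and 4, using $D\le19L^3B^2$. For every chain state $\psi$,
$$C_q^+(P^N)\le\bar S(\psi)+\varepsilon(\psi)LNA+N\bar G_L+7\log L+3\log(NA)+11, \tag{9}$$
where $\bar G_L=\frac2L\sum_{\ell=0}^LG(\ell)$.

**Proof of Theorem 1.** Tensor products of models show that $C_q^\pm(P^N)$ and $C_{\rm gen}(P^N)$ are subadditive in $N$. The three limits therefore exist. Call them $c^\pm$ and $c_{\rm gen}$. By (2), $c_{\rm gen}\le c^+$.

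To show $c^+\le R$, let $R'$ be achievable and fix $L$. The corresponding simulators give chain states with $\bar S\le NR'$. By (F4), their errors $\varepsilon$ tend to zero. Dividing (9) by $N$ and letting $N\to\infty$ gives
$$c^+\le R'+\bar G_L .$$
Fading memory implies $G(\ell)\to0$, and hence $\bar G_L\to0$. So $c^+\le R$.

To show $R\le c_{\rm gen}$, we use Schumacher compression [22]. Take a generator of $P^M$ with state $\rho$ of finite entropy, and run $k=\lceil N/M\rceil$ copies, ignoring surplus outputs. For any $\zeta>0$, there are projectors $\Pi_k$ of rank at most $2^{k(S(\rho)+\zeta)}$ such that $\delta_k=1-\mathrm{Tr}\,\Pi_k\rho^{\otimes k}\to0$.

Initially and after each step, test whether the memory lies in the range of $\Pi_k$. On failure, replace it with a fixed state in that range. By the gentle measurement lemma, this moves any extension of $\rho^{\otimes k}$ by at most $2\sqrt{\delta_k}+\delta_k$ in trace norm. By the triangle inequality, the error in the first $L$ outputs is at most $L$ times this. Hence $R\le(S(\rho)+\zeta)/M$, and so $R\le c_{\rm gen}$.

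We have shown that $c^+=c_{\rm gen}=R$. Applying this to the reversed process, which has the same $c_{\rm gen}$, gives $c^-=c_{\rm gen}$. ∎

**Proof of Theorem 2.** Exchanging the order of summation gives $\sum_\ell G(\ell)\le20A\Theta+8$. Choose
$$L=\lceil N(40A\Theta+16)\rceil\le40NA(1+\Theta),$$
so that $N\bar G_L\le1$. Any generator of $P^N$ gives a chain state with $\varepsilon=0$ and $\bar S\le S(\rho)$. Substituting in (9), and using $7\log40+12<50$, gives the upper bound for $C_q^+$. Reversal gives it for $C_q^-$. The lower bound is (2). ∎

**Finite-dimensional generators have fading memory.** Travers proved exponential convergence of $h_n$ for path-mergeable hidden Markov models [23]. We include an argument in the generality needed here. It borrows the use of exterior squares from the theory of quantum trajectories [24]. Below, $c$ denotes constants that depend only on the process.

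A finite-dimensional generator gives a matrix representation $P(w)=\pi T_we$, with $T_{ww'}=T_wT_{w'}$. In a representation of minimal dimension, some rows $\pi T_{u_i}$ form a basis, and so do some columns $T_{v_j}e$. The sequence
$$a_n=\sum_{|w|=n}\|\wedge^2T_w\|^{1/2}$$
is submultiplicative. We show that it tends to zero. Words with $P(w)=0$ have $T_w=0$. For the others, put
$$\Delta(w)=\max_{i,j}\left|P(u_iwv_j)-\frac{P(u_iw)P(wv_j)}{P(w)}\right| .$$
The probability of $v_j$ given the last $n$ symbols is a bounded martingale, so it converges in $L^1$. This implies $\sum_{|w|=n}\Delta(w)\to0$.

The matrix $[P(u_iwv_j)]$ is $T_w$ multiplied on each side by a fixed invertible matrix. Its entries are at most $P(w)$, and they lie within $\Delta(w)$ of those of a matrix of rank at most one. Therefore $\|\wedge^2T_w\|\le cP(w)\Delta(w)$. The Cauchy–Schwarz inequality gives $a_n\to0$, and submultiplicativity makes the decay exponential.

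For every word $u$ we have $\|\pi T_u\|\le cP(u)$, because $P(uv_j)\le P(u)$. Hence
$$|P(uwx)P(w)-P(uw)P(wx)|\le cP(u)\,\|\wedge^2T_w\| .$$
It follows, uniformly in $k$, that
$$\sum_{|u|=k,\,|w|=n}\ \sum_xP(uw)\,\big|P(x|uw)-P(x|w)\big|\le\sum_{|w|=n}\min\left\{2P(w),\frac{c\|\wedge^2T_w\|}{P(w)}\right\}\le ca_n .$$
By (F2) and concavity of $H_2$, the difference $h_n-h_{n+k}$ is exponentially small in $n$, uniformly in $k$. Thus $h_n-h$ and $\gamma(n)$ decay exponentially. ∎

**Proof of the Corollary.** Both theorems apply by the preceding argument. Part (a) follows from $C_{\rm gen}(P^N)\le NH(\pi)$. For (b), the noisy process is again ergodic with a finite-dimensional generator, and any generator can apply the noise without extra memory.

For a first-order chain, $\Theta=\sqrt{\mathbf E}\le\sqrt A$, which gives the numerical bound in (c). The entanglement of purification of two consecutive symbols is, by definition, the infimum of $S_1(\psi)$ over chain states with $L=2$ and $\varepsilon=0$. Every generator supplies such a state. Conversely, such a state supplies a generator of entropy $S_1(\psi)$: store the second site, measure its symbol $x$, and prepare the state of the second site conditioned on the first symbol being $x$. So this infimum equals $C_{\rm gen}$ for each $P^N$, and Theorem 1 identifies $R$.

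Finally, in such a chain state we can locally replace the first symbol by its causal state $s$, moving the symbol into $\mathcal K_1$. Observation 1 then gives a tag $j(s,x)$. Take the code words
$$\sum_x\sqrt{P(x|s)}\,|x\rangle|j(s,x)\rangle .$$
Measuring $x$ and preparing the next code word is a causal model with one code word per causal state. Its entropy is
$$S_1(\phi_j)\le S_1(\psi)+2\log D+4\le S_1(\psi)+4\log(NA)+19 .$$
The reversed chain is also first order. Theorem 2, and with it Theorem 1, therefore holds for these restricted models. ∎
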